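\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\one}{\mathbf 1}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\pr}{p_{\mathrm r}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf How Expensive Can Correctness Be?\\
Expanders on Which a Majority Swarm Needs $N^{1-o(1)}/\sqrt d$ Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a majority swarm, $N$ agents start from independent fair bits and repeatedly copy the majority of their
neighbours, with noise, while a few oracles hold the truth. Itkin showed that on the random graph $G(N,d/N)$ a
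surplus of $O(N\sqrt{\log N/d})$ oracles over false seeds makes truth win, and reported a transition of width
only $O(\sqrt N)$. We show that for expanders the larger quantity is the right one in the worst case. Let
$K=\exp(\Theta(\sqrt{\log N\log\log N}))$, with a suitable constant, and let $K\le d\le N/K$. We add $o(d)$
edges at each vertex of $G(N,d/N)$ so that the swarm still reaches consensus in polylogarithmic time, but
\emph{no} set of $N/(K\sqrt d)$ oracles raises the probability of truth above $\frac12+o(1)$. The oracles face
no false seeds, and they may be placed with full knowledge of the graph, though not of the start. It follows that
the worst-case oracle count on graphs of minimum degree at least $d$ is $N^{1\pm o(1)}/\sqrt d$, for every $d$.
The added edges make the undirected dynamics run a fault-tolerant collective coin flip.
\end{abstract}

\section{Introduction}\label{sec:intro}

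A swarm of weak agents can be corrected by pinning some of them to the truth. Itkin \cite{Itkin} treats these
oracles as a purchase and asks how large the budget must be. In the nonlinear half of that paper (Stage~B), the
agents follow a noisy majority rule from a balanced random start, $k$ oracles hold the truth, and $f$ seeds hold
a falsehood. On the complete graph the outcome switches within a window $|k-f|=O(\sqrt N)$. On $G(N,p)$, with
$d=pN$, Theorem~4 of \cite{Itkin} guarantees truth once
\begin{equation}\label{eq:margin}
  k-f\ \ge\ C'\sqrt{N\log N/p}\ =\ C'N\sqrt{\log N/d},
\end{equation}
and it also reports a transition width of $O(\sqrt N)$. That paper attributes the threshold to good mixing, and
describes it as a result about dense expanders.

The two scales are far apart: at $d=\sqrt N$ they are about $N^{3/4}$ and $N^{1/2}$. Moreover,
\eqref{eq:margin} makes no use of placement. So one can ask: \emph{if the swarm mixes well and the oracles are
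placed optimally, are about $\sqrt N$ of them always enough?} Simple examples suggest so. If $N/d$ groups of $d$
agents each take a majority, and the groups then vote, one should capture about $\sqrt{N/d}$ groups at a price of
about $\sqrt d$ each. The total is again $\sqrt N$.

The answer is no. As a guarantee for expanders, \eqref{eq:margin} cannot be improved by any fixed power of $N$,
whatever the placement. Here $K=N^{o(1)}$ is the factor from the abstract, and placements are chosen before the
start is drawn. There are three contributions.
\begin{itemize}
\item \textbf{Expanders that resist every small placement} (Theorem~\ref{thm:main}): for $K\le d\le N/K$, adding
  $o(d)$ edges per vertex to $G(N,d/N)$ gives a swarm that agrees on a fair coin. Any $N/(K\sqrt d)$ agents,
  however they behave, change its outcome with probability $o(1)$.
\item \textbf{The worst-case oracle count} (Corollary~\ref{cor:frontier}): over graphs of minimum degree at
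  least $d$, it lies between $N/(K^2\sqrt d)$ and $\lceil5N\sqrt{\log N/d}\,\rceil$, for all $1\le d<N$.
\item \textbf{A fault-tolerant coin of almost linear size} (Theorem~\ref{thm:circuit}): a circuit of three-input
  majority gates, without constants or negations, in which each stuck gate corrupts few outputs on average. This
  is the computation that the added edges carry out.
\end{itemize}

\section{Related work}\label{sec:related}

The construction draws on three lines of work.

\emph{Majority dynamics.} On random graphs the noiseless dynamics amplifies very small leads
\cite{BCOTT,TranVu}; see \cite{GoelSah} for recent work on the sparse case. Tran and Vu \cite{TranVu} show that
a lead of order $1/p$ is enough above the connectivity threshold. For regular expanders, Mossel, Neeman and Tamuz
\cite[Theorem~2.3]{MNT} prove that an initial bias of order $1/\sqrt d$ leads to unanimity, and note that this
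dependence on $d$ may not be tight. They also give graphs on which a biased start loses with constant
probability, as do Berger's dynamic monopolies \cite{Berger}. In those graphs a few agents have great power,
which a well-placed budget can exploit. A lower bound against optimal placement needs a graph in which no small
set has power. We know of no earlier family that reaches consensus and resists $N^{1/2+\varepsilon}$ optimally
placed pins, for any fixed $\varepsilon>0$.

\emph{Collective coin flipping.} Ben-Or and Linial \cite{BL} introduced Boolean functions that small coalitions
cannot bias, and beat the square-root resilience of majority by composition. Ajtai and Linial \cite{AL} reached
coalitions of order $n/\log^2n$ among $n$ players, while $\omega(n/\log n)$ is impossible \cite{KKL}. We use
Meka's monotone version \cite{Meka} as a black box. In these results the inputs are corrupted but the function is
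evaluated correctly. In a swarm the agents that evaluate it can be pinned too, and they count towards $N$.
Protocols for sparse networks do tolerate faulty processors \cite{DPPU,KSSV}, but their processors run arbitrary
programs from a prescribed state.

\emph{Computing with threshold rules.} Representing a wire by many unreliable copies goes back to von Neumann
\cite{vN}, and butterfly wiring is used for fault tolerance in \cite{DPPU}. Circuits of majority gates without
constants are studied in \cite{KP}. Undirected threshold dynamics are known to simulate monotone circuits from a
prepared configuration \cite{Moore}, and one-way gadgets related to our relays appear in hardness proofs for
target set selection \cite{Chen}. Here the start is uniformly random, every update may be noisy, and the designed
edges are a vanishing fraction of each agent's neighbourhood.

\section{Model}\label{sec:model}

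\emph{Beliefs and votes.} Let $G$ be a simple undirected graph on $V=\{1,\dots,N\}$, and fix a reliability
$\pr\in(0,1]$. Agent $i$ holds a belief $x_i(t)\in\{\pm1\}$, where $+1$ is the truth. For $t\ge1$ its
\emph{vote} $s_i(t)$ is the sign of $\sum_{j\sim i}x_j(t-1)$, with ties broken by a fair coin. The \emph{start}
$z$ is uniform in $\{\pm1\}^V$. A free agent has $x_i(0)=z_i$. At each later time, independently, it adopts its
vote with probability $\pr$ and a fresh fair bit otherwise. This is the balanced-start cascade of \cite{Itkin},
with the noiseless case included.

\emph{Pins.} The agents that are not free form the pinned set $P$. It may depend on $G$, but it is chosen before
$z$. Oracles (the set $R$) always hold $+1$ and seeds (the set $F$) always hold $-1$. Our lower bound allows more
general pins, which choose their beliefs by any randomized rule that depends on $z$ and on the history so far.
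Votes are defined for pinned agents too.

\emph{The budgeting problem.} Noise eventually overturns any consensus of the free agents, so we fix a time
window. Write $\ell=\log N$. We say that \emph{truth wins} if more than half of the votes are $+1$ at every time
$t\in[\ell^3,N]$. We ask only for a majority, so that a swarm which freezes into opposing camps is not counted as
expensive merely for failing to agree.

\begin{problem}[worst-case oracle count]\label{prob:cost}
Let $k^\star(G)$ be the least size of an oracle set with which, in the absence of seeds, truth wins with
probability at least $2/3$. Determine the maximum $k^\star(N,d)$ of $k^\star(G)$ over graphs on $N$ agents with
minimum degree at least $d$.
\end{problem}

\emph{Conventions.} Logarithms are natural and $N$ is large. Asymptotic statements are uniform in the degree and
in the pins. We put
\[
  \Lambda=\Big\lceil\exp\big(c_0\sqrt{\ell\log\ell}\big)\Big\rceil,\qquad K=\Lambda^{300},
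\]
where $c_0$ is the absolute constant of Theorem~\ref{thm:circuit}. Thus $K=N^{o(1)}$, and $\Lambda$ exceeds every
fixed power of $\ell$. The all-ones matrix is $J$.

\section{Sufficient budgets}\label{sec:upper}

We first record what can be bought. The one-step concentration argument behind \eqref{eq:margin} in \cite{Itkin}
works on any graph, once the randomness is moved from the edges to the placement.

\begin{proposition}[the margin suffices on every graph]\label{prop:upper}
Let $G$ have minimum degree at least $d$. Let $R,F$ be uniformly random disjoint sets of sizes $k,f$, where
$k-f\ge5N\sqrt{\ell/d}$. With probability $1-o(1)$, all votes are $+1$ at all times $1\le t\le N$.
\end{proposition}
\begin{proof}
Put $\delta=(k-f)/N$, and let $d_i$ be the degree of $i$. By Hoeffding's inequality for sampling without
replacement, the pinned neighbours of $i$ sum to at least $\delta d_i/2$, except with probability
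$e^{-\delta^2d_i/8}\le N^{-3}$. At time $0$, and at any time when all votes are $+1$, the free beliefs are
conditionally independent with nonnegative means. The free neighbours of $i$ then sum to more than
$-\delta d_i/2$, except with probability $N^{-3}$. Take a union bound over agents and times.
\end{proof}

On the random graph itself this margin is wasteful. The next statement adapts the small-lead phenomenon of
\cite{TranVu} to pins and noise. We include it for comparison and prove it in \ref{app:er}.

\begin{proposition}[the random graph is cheaper]\label{prop:er}
Let $K\le d\le N/K$. With probability $1-o(1)$, the graph $G_0\sim G(N,d/N)$ satisfies
$k^\star(G_0)\le\lceil20\,\ell\,(\sqrt N+N/d)/\pr\rceil$.
\end{proposition}

\section{A fault-tolerant coin}\label{sec:circuit}

A \emph{layered majority circuit} has its inputs in layer $0$. Every other node is a gate, which takes the
majority of three wires from the preceding layer; the wires need not come from distinct nodes. The outputs are
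the nodes of the last layer. Every node computes a function that is monotone and \emph{odd}, meaning that
negating all inputs negates its value. For a set $Q$ of nodes, possibly including inputs, the \emph{$Q$-faulty
evaluation} forces the nodes of $Q$ to $-1$.

A single output could be captured by a single fault. We therefore ask for many outputs, most of which are right.

\begin{theorem}[fault-tolerant coin]\label{thm:circuit}
For a suitable absolute constant $c_0$, the following holds whenever $\Lambda\le n_0\le N$. For some
$n\in[n_0/\Lambda,n_0]$ there is a layered majority circuit with $n$ inputs, $n$ outputs, at most $\Lambda n$
nodes, fan-out at most $\Lambda$, and depth between $1$ and $\ell^2$, such that:
\begin{itemize}\itemsep2pt
\item[\textup{(i)}] all outputs compute the same odd function $\Phi$;
\item[\textup{(ii)}] for every set $Q$ of nodes and a uniform input $\xi$, the expected number of outputs whose
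$Q$-faulty value differs from $\Phi(\xi)$ is at most $\Lambda|Q|$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof idea]
We turn Meka's function into an odd function of $b=N^{o(1)}$ bits that has a majority circuit of size $b^{O(1)}$.
We then compose it with itself $h$ times along a butterfly. A fault $j$ stages before the end reaches about $b^j$
outputs, but affects each with probability at most about $(\log^3b/b)^j$. Balancing $b^{O(1)}$ against
$(\log b)^{O(h)}$ gives $\Lambda$. The proof is in \ref{app:circuit}.
\end{proof}

\section{The worst-case frontier}\label{sec:main}

Our main result places this circuit inside a random graph.

\begin{theorem}[expanders that resist every small placement]\label{thm:main}
Fix $\pr\in(0,1]$, let $K\le d\le N/K$, and put $p=d/N$. There are a graph $\Gamma$ on $V$ of maximum degree at
most $2d/\Lambda$ and an odd function $\sigma:\{\pm1\}^V\to\{\pm1\}$ with the following property. With
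probability $1-o(1)$ over $G_0\sim G(N,p)$, the graph $G=G_0\cup\Gamma$ satisfies:
\begin{itemize}\itemsep2pt
\item[\textup{(i)}] All degrees are $(1+o(1))d$, and the adjacency matrix obeys $\|A-pJ\|\le3d/\Lambda$.
\item[\textup{(ii)}] Let $P$ be any pinned set with $|P|\le N/(K\sqrt d)$, following any rule. With probability
$1-o(1)$ over the start and the dynamics, at most $|P|$ votes differ from $\sigma(z)$ at each time
$t\in[\ell^3,N]$.
\end{itemize}
In particular, truth wins with probability $\frac12+o(1)$ for every such $P$, and $k^\star(G)>N/(K\sqrt d)$.
\end{theorem}
\begin{proof}[Proof idea]
The graph $\Gamma$ groups the agents into cliques of size $o(d)$. Within two steps almost every clique locks onto
the sign of its own start. A large collection of cliques, which we call a unit, then has average close to $0$,
and keeps it until an outside signal outweighs the cliques. A unit is thus a threshold element with a neutral
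state, although no agent has one. Since nearly all units are neutral, the edges of $G_0$ carry almost no signal.

Sparse links between units implement the circuit. Each wire passes through a relay whose link to the sender is
too weak to disturb it, so faults do not travel backwards through the circuit. Each input is the majority of
$dN^{-o(1)}$ start bits, and there are $N^{1-o(1)}/d$ inputs. It takes $\sqrt d\,N^{-o(1)}$ pins, on average, to
create one circuit fault. The outputs finally switch enough units to tilt the field on $G_0$, and expansion
spreads the result. \ref{app:construction} gives the construction and \ref{app:main} the proof.
\end{proof}

\begin{corollary}[worst-case oracle count]\label{cor:frontier}
For fixed $\pr\in(0,1]$, large $N$, and all $1\le d\le N-1$,
\[
  \frac{N}{K^2\sqrt d}\ \le\ k^\star(N,d)\ \le\ \Big\lceil5N\sqrt{\frac{\log N}{d}}\,\Big\rceil .
\]
\end{corollary}
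\begin{proof}
If the upper bound exceeds $N$, pin everyone. Otherwise it follows from Proposition~\ref{prop:upper} by averaging
over $R$. For the lower bound when $2d\le N/K$, apply Theorem~\ref{thm:main} with degree $\max(2d,K)\le Kd$.
When $2d>N/K$ the claimed bound is $o(\sqrt N)$, and we take the complete graph. With $o(\sqrt N)$ oracles, the
initial beliefs sum to at most $-2$ with probability $\frac12-o(1)$. All votes are then $-1$, and by Hoeffding's
inequality they remain so up to time $N$ with probability $1-o(1)$.
\end{proof}

\begin{remark}[what mixing does and does not give]
Take $d=N^\alpha$ with $0<\alpha<1$ fixed. The added edges raise the oracle count from at most
$N^{\max(1/2,\,1-\alpha)+o(1)}$ to $N^{1-\alpha/2\pm o(1)}$, which is polynomially larger. This does not conflict
with the statement of \cite{Itkin} about $G(N,p)$. It shows that the $O(\sqrt N)$ width does not extend to
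expanders. The influence balance of \cite{Itkin}, which compares the total degrees of $R$ and $F$, also fails to
decide the outcome on these graphs: with $F=\varnothing$, a surplus of $N^{1-o(1)}\sqrt d$ in total degree gains
only $o(1)$ in probability.
\end{remark}

\begin{remark}[biased starts]
Put each agent in $P$ independently with probability $1/(2K\sqrt d)$, start these agents at $+1$, and let them
update like everyone else. This is an independent start with mean $1/(2K\sqrt d)$, and by
Theorem~\ref{thm:main} the minority wins with probability $\frac12-o(1)$. So for nearly regular expanders of
polynomial degree, the exponent in the sufficient bias $d^{-1/2}$ of \cite{MNT} cannot be improved. Their theorem
is stated for exactly regular graphs, which ours are not.
\end{remark}

\section{Conclusion}\label{sec:conc}

The margin \eqref{eq:margin} comes from one step of the dynamics and ignores where the oracles sit. Up to a factor
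$N^{o(1)}$, it is nevertheless the best guarantee that minimum degree can provide. For $K\le d\le N/K$ this
remains true for nearly regular expanders that reach consensus quickly, and for optimal placement. A polynomially
smaller budget has to rely on finer properties of the network, which $o(d)$ extra edges per agent can destroy.

\section{Limitations}\label{sec:lim}

The bounds differ by a factor $\exp(O(\sqrt{\log N\log\log N}))$, and we do not know whether a power of $\log N$
is possible. We have not optimized the exponents of $\Lambda$, and the construction says nothing about swarms of
practical size. For $d<K$, the lower bound of Corollary~\ref{cor:frontier} uses graphs of degree at least about
$K$, so bounded maximum degree is not covered. The pinned set must be chosen before the start is seen. The
results concern times up to $N$, not the stationary law of the noisy chain, and they do not address the linear
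coherence model (Stage~A) of \cite{Itkin}.

\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}

\section{Proof of Theorem~\ref{thm:circuit} (the fault-tolerant coin)}\label{app:circuit}

For a Boolean function $g$ and a set $S$ of coordinates, let $I_S(g)$ be the probability that uniform values
outside $S$ leave $g$ undetermined. We use the following theorem of Meka \cite[Theorem~1.2]{Meka}.

\begin{quote}
There are constants $c_1,c_2\ge1$ such that, for all large $a$, some $g:\{\pm1\}^a\to\{\pm1\}$ has
$\Pr(g=1)\in[0.4,0.6]$, satisfies $I_S(g)\le c_1|S|\log^2a/a$ for all $S$, and has a monotone AND/OR circuit of
depth three and size at most $a^{c_2}$.
\end{quote}

\begin{lemma}[an odd resilient function]\label{lem:base}
For large $a$, put $b=\lceil2\log a\rceil a+1$ and $\tau=2c_1\log^2a/a$. There is a function
$\varphi:\{\pm1\}^b\to\{\pm1\}$ with $I_S(\varphi)\le\tau|S|$ for all $S$ that has a layered majority circuit of
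size $a^{O(1)}$ and depth $O(\log^2a)$.
\end{lemma}
\begin{proof}
\emph{Making the function odd.} Let $g^*(x)=-g(-x)$. Its circuit is that of $g$ with AND and OR exchanged, and
$I_S(g^*)=I_S(g)$. Both functions are monotone, and $\Pr(g^*=1)=1-\Pr(g=1)$. By Harris's inequality each of the
events $g=g^*=1$ and $g=g^*=-1$ has probability at least $0.24$. Hence $\Pr(g\ne g^*)\le0.52$.

Split the $b$ inputs into one bit $y_0$ and $r=\lceil2\log a\rceil$ blocks $x^1,\dots,x^r$ of $a$ bits. Put
\[
  y_j=\Maj\big(g(x^j),g^*(x^j),y_{j-1}\big),\qquad \varphi=y_r .
\]
Negating a block turns $(g,g^*)$ into $(-g^*,-g)$, so $\varphi$ is odd. It is also monotone. Suppose the values
outside $S$ leave $\varphi$ undetermined. Then either some $g(x^j)$ or $g^*(x^j)$ is undetermined, or $y_0\in S$
and $g(x^j)\ne g^*(x^j)$ for all $j$. The first event has probability at most $\tau|S\setminus\{y_0\}|$, and the
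second at most $0.52^r\le1/a\le\tau$. So $I_S(\varphi)\le\tau|S|$.

\emph{Using only majority gates.} The function $\varphi$ has a constant-free AND/OR circuit of fan-in two, size
$a^{O(1)}$ and depth $O(\log a)$. Given two further wires $u,v$, replace each gate $\mathrm{AND}(y,y')$ by
$\Maj(y,y',u)$ and each gate $\mathrm{OR}(y,y')$ by $\Maj(y,y',v)$. For $(u,v)=(-1,1)$ the new circuit computes
$\varphi(x)$. For $(u,v)=(1,-1)$ it computes $-\varphi(-x)=\varphi(x)$. So the majority of its output with $u$
and $v$ equals, in all cases,
\[
  u\diamond v:=\Maj\big(u,v,\varphi(x)\big).
\]
This operation returns $\varphi(x)$ whenever one of its arguments equals $\varphi(x)$. Some input bit equals
$\varphi(x)$, because $\varphi(\pm\one)=\pm1$. Combining all $b$ inputs by $\diamond$ along a balanced binary tree
therefore computes $\varphi$, in size $a^{O(1)}$ and depth $O(\log^2a)$. Inserting copy gates $\Maj(y,y,y)$ makes
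the circuit layered.
\end{proof}

\emph{The butterfly.} Take $a=\lceil\exp\sqrt{\ell\log\ell}\,\rceil$, and let $n=b^h$ be the largest power of $b$
not exceeding $n_0$. For large $c_0$ we have $b\le\Lambda$. Hence $n\ge n_0/\Lambda$ and
$1\le h\le\sqrt{\ell/\log\ell}$. Also $1\le b\tau\le\ell^2$.

The circuit has \emph{terminals} $(j,w)$, for $0\le j\le h$ and $w\in[b]^h$. Those with $j=0$ are the inputs. A
line in direction $j$ is a set of $b$ words that agree outside coordinate $j$. For each such line, a module
applies the circuit of Lemma~\ref{lem:base} to the terminals $(j-1,w)$ of the line. The last layer of the module
copies the result to the terminals $(j,w)$ of the line.

By induction, $(j,w)$ computes the $j$-fold composition of $\varphi$ on the inputs that agree with $w$ in the last
$h-j$ coordinates. So all outputs compute the same function $\Phi$, which proves (i). The size is at most
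$nha^{O(1)}$, the fan-out is $a^{O(1)}$, and the depth is $O(h\log^2a)\le\ell^2$.

\emph{Faults.} Given $Q$, mark the inputs in $Q$, and mark all $b$ terminals written by each module that has a
gate in $Q$. At most $b|Q|$ terminals are marked. Let $y^-$ and $y^+$ be the values of a terminal when all marked
terminals are forced to $-1$ and to $+1$, respectively. By monotonicity, its true value and its $Q$-faulty value
both lie between $y^-$ and $y^+$. Call the terminal \emph{unsafe} if $y^-\ne y^+$.

Negating the input sends $(y^-,y^+)$ to $(-y^+,-y^-)$. So, given that a terminal is safe, its value is uniform.
The $b$ terminals read by a module depend on disjoint sets of inputs. Given the set $S$ of unsafe ones among them,
the others are therefore independent and uniform. An unmarked terminal written by the module is then unsafe with
probability at most $I_S(\varphi)\le\tau|S|$.

Let $U_j$ be the expected number of unsafe terminals at level $j$, and let $q_j$ be the number of marked ones.
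Each terminal of level $j-1$ is read by one module, and each module writes $b$ terminals. Thus $U_0=q_0$ and
$U_j\le q_j+b\tau\,U_{j-1}$. It follows that
\[
  U_h\le(b\tau)^h\,b|Q|\le\exp\big(2\sqrt{\ell\log\ell}\big)\,b|Q|\le\Lambda|Q|
\]
for large $c_0$. This proves (ii). \qed

\section{The construction and its first step}\label{app:construction}

We write ``w.o.p.'' for ``with probability $1-N^{-\omega(1)}$''. Polynomially many such events hold together
w.o.p. For a vector $y$ and a set $S$ we put $y(S)=\sum_{j\in S}y_j$. Besides textbook inequalities, we use the
read-two bound of \cite{GLSS}: if $Y_1,\dots,Y_r\in\{\pm1\}$ are functions of independent variables, and each
variable affects at most two of them, then
\begin{equation}\label{eq:read}
  \Pr\Big(\Big|\sum_j(Y_j-\mathbb EY_j)\Big|\ge t\Big)\le2e^{-t^2/(4r)} .
\end{equation}

\emph{Parameters.} Set
\[
  m=\Big\lfloor\frac d{\Lambda^{31}}\Big\rfloor,\quad m_1=m\Lambda^4,\quad M=m\Lambda^{30},\quad
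  Y=\Big\lceil\frac{3m}{pM}\Big\rceil,\quad \eta=\Lambda^{-80},\quad \mu=\sqrt{\frac md}.
\]
Since $d\ge\Lambda^{300}$ and $p\le\Lambda^{-300}$, we have $\Lambda^{270}\le Y\le N$ and
\begin{equation}\label{eq:scales}
  \ell\sqrt d+\ell d\sqrt p=o(\eta d),\qquad \eta d\sim m\Lambda^{-49},\qquad
  m\mu\sim d\Lambda^{-46.5},\qquad YM\sim3N\Lambda^{-31}.
\end{equation}
Take the circuit of Theorem~\ref{thm:circuit} with $n_0=Y/\Lambda^2$, so that $Y/\Lambda^3\le n\le Y/\Lambda^2$.

\emph{Units, cells and links.} Divide $V$ into \emph{units} of $M$ agents, with fewer than $M$ agents left over.
Each unit is divided into \emph{cells} of equal size, and each cell is a clique of $\Gamma$. A \emph{link} of
weight $w_{uv}$ between two units $u,v$ puts each pair in $u\times v$ into $\Gamma$ independently with probability
$w_{uv}/M$. Unlinked pairs have $w_{uv}=0$. There are five kinds of unit, and the table lists each link once.
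\begin{center}
\begin{tabular}{lp{4.3cm}cp{5.8cm}}
\hline
kind & number & cell size & links\\
\hline
register & one per circuit node & $m_1$ & as listed below\\
source & one per input & $M$ & $2m_1$ to the register of its input\\
relay & three per gate, one for each pair of its three wires & $m$ &
  $2m_1$ to the register of its gate; $3m/4$ to the register at the origin of each of its two wires\\
broadcast & $Y$ & $m$ & $3m/2$ to the register of one output\\
idle & all other units & $m$ & none\\
\hline
\end{tabular}
\end{center}
If the two wires of a relay have the same origin, the two weights add. The broadcast units are shared as evenly as
possible among the outputs, so each output has at most $\min(\Lambda^3,2Y/n)$ of them.

The links from a register to the next layer's relays, or to broadcast units, have total weight
$O(m\Lambda^3)=o(m_1)$. Every unit has total link weight at most $7m_1$. The broadcast and idle units form the
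\emph{bulk}. At most $(5\Lambda n+1)M=O(YM/\Lambda)$ agents lie outside the bulk, and all but $o(N)$ agents are
idle. For now $\Gamma$ is random, and $G_0$, $\Gamma$, $z$ are independent.

\emph{Strong cells.} A cell $C$ is \emph{strong} if $z(C)\ge\gamma\sqrt{|C|}$, where $\gamma=\Lambda^{-32}$ in
idle units and $\gamma=\Lambda^{-5}$ in all others. Let $u^+$ be the union of the strong cells of unit $u$. Let
$B^+$ be the union of the strong cells of the bulk, and let $B'$ be the set of broadcast agents outside $B^+$.
Write $d_0(i,S)$ and $d_\Gamma(i,S)$ for the numbers of neighbours of $i$ in $S$, in $G_0$ and in $\Gamma$.

\begin{lemma}[neighbour counts]\label{lem:counts}
W.o.p.\ the following hold for all agents $i$.
\begin{itemize}\itemsep2pt
\item[\textup{(a)}] $d_0(i,V)\sim d$ and $d_\Gamma(i,V)\le2M$, and $o(m)$ edges at $i$ lie in both graphs.
\item[\textup{(b)}] If $i\in u$, and $v$ is linked to $u$ and is not a source, then
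$d_\Gamma(i,v)=w_{uv}+o(m)$ and $d_\Gamma(i,v^+)=w_{uv}/2+o(m)$.
\item[\textup{(c)}] $|d_0(i,B^+)-d_0(i,V\setminus B^+)|=o(m)$ and $d_0(i,B')\sim3m/2$.
\item[\textup{(d)}] The adjacency matrix of $G_0$ satisfies $\|A_0-pJ\|\le\ell\sqrt d$.
\end{itemize}
\end{lemma}
\begin{proof}
Cells are strong independently. By the Berry--Esseen theorem, each is strong with probability $\frac12+O(\gamma)$.
A unit that is not a source has at least $\Lambda^{26}$ cells, and there are at least $\Lambda^{300}$ idle cells.
By Hoeffding's inequality, w.o.p.\ the strong fraction is $\frac12+O(\Lambda^{-5})$ in each such unit, and
$\frac12+O(\Lambda^{-32})$ among all idle cells together. Fix such a $z$. Then $p|B'|\sim3m/2$, and
\[
  p\,\big|2|B^+|-N\big|=O(d\Lambda^{-32})+O(pYM\Lambda^{-5})+O(pYM/\Lambda)=o(m),
\]
where the three terms come from the idle units, the broadcast units and the remaining agents. Also
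$w_{uv}\Lambda^{-5}=o(m)$, and the expected number of common edges at $i$ is at most $2pM=o(m)$. So (a)--(c) hold
in expectation. By Bernstein's inequality each count is w.o.p.\ within $\ell\sqrt d=o(m)$ of its mean. Part~(d)
is the matrix Bernstein inequality, applied to a sum over pairs whose terms have norm at most $1$ and whose
variance has norm at most $d$.
\end{proof}

The next lemma says that strong cells attract their own members, despite the much larger number of edges of
$G_0$. It involves no pins. In $G=G_0\cup\Gamma$ define the pessimistic first vote
\[
  \underline s_j=\begin{cases}+1&\text{if }\sum_{k\sim j}z_k>3\eta\sqrt d,\\ -1&\text{otherwise.}\end{cases}
\]

\begin{lemma}[the first step]\label{lem:first}
W.o.p.\ $\sum_{j\sim i}\underline s_j\ge\Lambda\eta d$ for each agent $i$ of the following two kinds:
\begin{itemize}\itemsep2pt
\item[\textup{(a)}] $i\in u^+$, where $u$ is neither a source nor the register of an input;
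\item[\textup{(b)}] $i$ lies in the register of an input whose source is a strong cell.
\end{itemize}
\end{lemma}
\begin{proof}
The edges of $G$ are independent. Their probabilities are the off-diagonal entries of $\bar A=pJ+(1-p)\Pi$, where
$\Pi_{jk}$ equals $1$ if $j,k$ share a cell, $w_{uv}/M$ if they lie in linked units $u,v$, and $0$ otherwise. For
an agent $i$ in a cell $C$ of unit $u$, and any vector $y$,
\begin{equation}\label{eq:Abar}
  (\bar Ay)_i=(1-p)\Big(y(C)+\sum_vw_{uv}\frac{y(v)}M\Big)+p\,y(V).
\end{equation}
Put $\nu_j=\sum_k\bar A_{jk}(1-\bar A_{jk})$, so that $\nu_j\sim d$, and define
\[
  \psi_j=\Psi_j\big((\bar Az)_j\big),\qquad \Psi_j(y)=\erf\big(y/\sqrt{2\nu_j}\big).
\]
Each $\Psi_j$ is odd, increasing and $d^{-1/2}$-Lipschitz, and $\Psi_j(y)\ge y/(2\sqrt d)$ for
$0\le y\le\sqrt d$. The vector $\psi$ is constant on cells.

\emph{Reduction to $\psi$.} Condition on $z$ and on the edges at $i$, of which there are w.o.p.\ at most $2d$.
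For $j\sim i$, the sum $\sum_{k\sim j}z_k$ has independent bounded terms, mean $(\bar Az)_j+O(1)$ and variance
$\nu_j+O(1)$. By Berry--Esseen, $\underline s_j$ has conditional mean $\psi_j+O(\eta)$. Each remaining edge
affects at most two of the $\underline s_j$. So \eqref{eq:read} gives
$\sum_{j\sim i}\underline s_j=\sum_{j\sim i}\psi_j+O(\eta d)$ w.o.p. Since $\psi$ depends only on $z$, Bernstein's
inequality for the edges at $i$ now gives, w.o.p.,
\begin{equation}\label{eq:reduce}
  \sum_{j\sim i}\underline s_j=(\bar A\psi)_i+O(\eta d).
\end{equation}

\emph{The terms from outside the cell.} W.o.p.\ $|z(S)|\le\ell\sqrt{|S|}$ whenever $S$ is a cell, a unit or $V$.
By \eqref{eq:Abar} and \eqref{eq:scales}, every agent $j$ in a cell $C$ then has
\begin{equation}\label{eq:field0}
  (\bar Az)_j=(1-p)z(C)+O\big(\ell m_1/\sqrt M+\ell\sqrt{pd}\big)=(1-p)z(C)+O\big(\ell\Lambda^{-11}\sqrt m\big).
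\end{equation}
For a fixed set $S$, the sum $\psi(S)$ is an odd function of $z$, so it has mean zero. Flipping $z_k$ changes it
by at most $2d^{-1/2}(\bar A\one_S)_k$. By McDiarmid's inequality,
$|\psi(S)|\le\ell d^{-1/2}\|\bar A\one_S\|_2$ w.o.p. We have $\|\bar A\one_V\|_2\le2d\sqrt N$. For a unit $v$
that is not a source, $\|\bar A\one_v\|_2\le8m_1\sqrt M+pM\sqrt N\le9m_1\sqrt M$. Hence
\begin{equation}\label{eq:field1}
  p\,|\psi(V)|=o(\eta d),\qquad
  \sum_{v\text{ not a source}}w_{uv}\frac{|\psi(v)|}M\le7m_1\cdot\frac{9\ell m_1}{\sqrt{Md}}
  =63\,\ell\Lambda^{-7}m\mu .
\end{equation}

\emph{Case (a).} Let $C$ be the strong cell containing $i$. If $u$ is idle, it has no links, and the error in
\eqref{eq:field0} is only $O(\ell\sqrt{pd})=o(\Lambda^{-32}\sqrt m)$. So $\psi_i\ge\Lambda^{-32}\mu/3$, and
\eqref{eq:Abar} gives $(\bar A\psi)_i\ge\Lambda^{-32}m\mu/4$. If $u$ is not idle, \eqref{eq:field0} gives
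$\psi_i\ge\Lambda^{-5}\mu/3$. No source is linked to $u$, so \eqref{eq:Abar} and \eqref{eq:field1} give
$(\bar A\psi)_i\ge\Lambda^{-5}m\mu/4$.

\emph{Case (b).} The start bits of the source sum to at least $\Lambda^{-5}\sqrt M=\Lambda^{10}\sqrt m$. So
$\psi\ge\Lambda^{10}\mu/3$ on the source, and its link contributes at least $m_1\Lambda^{10}\mu/2$ to
$(\bar A\psi)_i$. The cell of $i$ has $|\psi_i|\le2\ell\Lambda^2\mu$, so it contributes at least
$-2\ell m_1\Lambda^2\mu$. With \eqref{eq:field1} this gives $(\bar A\psi)_i\ge m\mu$.

In all cases $(\bar A\psi)_i\ge\Lambda^{-32}m\mu/4\sim\Lambda^{3/2}\eta d/4$, and \eqref{eq:reduce} completes the
proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call a pair $(G_0,\Gamma)$ \emph{good} if the conclusions of Lemmas~\ref{lem:counts} and~\ref{lem:first} hold with
probability at least $1-1/N$ over $z$. By Markov's inequality the pair is good with probability $1-o(1)$. So some
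fixed $\Gamma$ forms a good pair with $G_0$ with probability $1-o(1)$. Fix a good pair. It satisfies
Lemma~\ref{lem:counts}(a) and~(d), which do not involve $z$. Hence $\Gamma$ has maximum degree at most
$2M\le2d/\Lambda$, and $\|A-pJ\|\le\ell\sqrt d+2M\le3d/\Lambda$. This proves (i).

For each input $g$, let $\xi_g$ be the sign of the sum of $z$ over its source. Break a tie by the start bit of a
fixed member of that source. Then $\xi$ is uniform and odd in $z$. Define
\[
  \sigma(z)=\Phi(\xi).
\]
Fix $P$ and its rule. We show that, with probability $1-o(1)$, the conclusion of (ii) holds if $\sigma(z)=+1$.
The case $\sigma(z)=-1$ follows by negating all beliefs and mirroring the rule.

\emph{Two tools.} Given the past, the free beliefs $x_j(t)$ are independent with means $\pr s_j(t)$. Call
$\sum_{j\sim i}s_j(t)$ the \emph{field} at $i$, and let $P_i$ be the number of pinned neighbours of $i$. By
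Hoeffding's inequality, w.o.p., for all $i$ and $1\le t\le N$,
\begin{equation}\label{eq:noise}
  \sum_{j\sim i}x_j(t)\ \ge\ \pr\sum_{j\sim i}s_j(t)-2P_i-\eta d .
\end{equation}
Next, suppose that a graph has $\|A'-pJ\|\le\lambda$ and that $p|S|\le\theta/2$. Since
$\|(A'-pJ)\one_S\|_2^2\le\lambda^2|S|$,
\begin{equation}\label{eq:mix}
  \#\{i:\ i\text{ has at least }\theta\text{ neighbours in }S\}\le(2\lambda/\theta)^2|S| .
\end{equation}
For $G_0$ this gives
\begin{equation}\label{eq:mix0}
  p|S|\le m/200\quad\Longrightarrow\quad\#\{i:\ d_0(i,S)\ge m/100\}\le\Lambda^{-200}|S| .
\end{equation}

\emph{Step 1: confining the pins.} Let $X_1$ be the set of agents with $P_i>\eta\sqrt d$. Let $X_0$ consist of
$X_1$ and all agents with more than $\eta d$ neighbours in $X_1$. Degrees are at most $2d$, so counting edges
gives
\[
  |X_1|\le\frac{2\sqrt d\,|P|}{\eta},\qquad |X_0|\le\frac{3|X_1|}{\eta}\le6N\Lambda^{-140}.
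\]
By \eqref{eq:noise}, for $1\le t\le N$,
\begin{equation}\label{eq:rule}
  \text{if $i\notin X_0$ has field at least $\Lambda\eta d/2$ at time $t$, then $s_i(t+1)=+1$.}
\end{equation}
A field of $m/10$ is more than enough.

Pins can also act indirectly: they can make part of the circuit fire early, which disturbs other agents through
$G_0$. We enlarge $X_0$ to absorb this. Given a set $X$ of agents, make the following definitions.
\begin{itemize}\itemsep2pt
\item A unit is \emph{spoiled} if it contains more than $m/100$ agents of $X$.
\item $Q$ is the set of circuit nodes whose register, or one of whose three relays, is spoiled.
\item $Z\supseteq Q$ is the set of nodes whose $Q$-faulty value is $-1$ on the all-$(+1)$ input.
\item A bulk unit is \emph{lost} if it is spoiled, or is a broadcast unit of an output in $Z$.
\item $L(X)$ is the union of $X$ and the lost units.
\end{itemize}

\begin{lemma}[confinement]\label{lem:confine}
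There is a set $X\supseteq X_0$, determined by $(G_0,\Gamma,P)$, such that $d_0(i,L(X))<m/100$ for all
$i\notin X$, and
\[
  p\,|L(X)|=o(m),\qquad |Q|\le n\Lambda^{-5}.
\]
\end{lemma}
\begin{proof}
For any $X$, at most $100|X|/m$ units are spoiled, so $|Q|\le100|X|/m$. By monotonicity, an output in $Z$ has
faulty value $-1$ on every input, and so it is wrong with probability $\frac12$. By
Theorem~\ref{thm:circuit}(ii), at most $2\Lambda|Q|$ outputs lie in $Z$. Therefore
\[
  |L(X)|\le|X|+M\cdot\frac{100|X|}m\,(1+2\Lambda^4)\le\Lambda^{35}|X| .
\]
The map $X\mapsto X_0\cup\{i:d_0(i,L(X))\ge m/100\}$ preserves inclusion. If $|X|\le2|X_0|$, then
$p|L(X)|\le12d\Lambda^{-105}=o(m)$, and by \eqref{eq:mix0} the image again has size at most $2|X_0|$. Iterating
from $X_0$ gives an increasing sequence, which stops at a fixed point $X$ with $|X|\le2|X_0|$. Finally,
$N/m=O(Y\Lambda^{61})=O(n\Lambda^{64})$, so $|Q|=O(n\Lambda^{-76})$.
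\end{proof}

Fix this $X$. Call an input \emph{weak} if the sum of $z$ over its source has absolute value less than
$\Lambda^{-5}\sqrt M$. The expected number of weak inputs is $O(n\Lambda^{-5})$. Negating $z$ on one source flips
its $\xi_g$ and preserves weakness, so $\xi$ is independent of the set of weak inputs. Let $Q'$ consist of $Q$ and
the weak inputs, and let $y_g$ be the $Q'$-faulty value of node $g$ on input $\xi$. Since $Q$ does not depend on
$z$, Theorem~\ref{thm:circuit}(ii) applies conditionally on $Q'$. By Markov's inequality, with probability
$1-O(\Lambda^{-3})$,
\begin{equation}\label{eq:outputs}
  y_g=\sigma(z)\quad\text{for all but at most $n/\Lambda$ outputs $g$.}
\end{equation}
From now on assume \eqref{eq:noise}, \eqref{eq:outputs}, and the conclusions of Lemmas~\ref{lem:counts}
and~\ref{lem:first}. The rest of the proof is deterministic.

\emph{Step 2: the swarm runs the circuit.} A unit $u$ is \emph{calm} at time $t$ if all agents of
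$u^+\setminus X$ vote $+1$. It is \emph{high} if all agents of $u\setminus X$ do. Both are one-sided conditions,
and a high unit is calm. A node $g$ in layer $j$ is due at time $t_g=2+2j$. Let $T\le2+2\ell^2$ be the time at
which the outputs are due.

\begin{lemma}[simulation]\label{lem:sim}
The following hold for $2\le t\le T$.
\begin{itemize}\itemsep2pt
\item[\textup{(a)}] Every bulk unit that is not lost is calm.
\item[\textup{(b)}] If $g\notin Z$ is a gate, its register is calm when $t\le t_g-1$, and its relays are calm when
$t\le t_g-2$.
\item[\textup{(c)}] If $y_g=+1$, the register of $g$ is high when $t=t_g$. If $g$ is also a gate, then at
$t=t_g-1$ its relays are calm and one of them is high.
\end{itemize}
At time $T+1$, the idle units that are not lost are calm. A broadcast unit that is not lost is then high if its
output $g$ has $y_g=+1$.
\end{lemma}
\begin{proof}
If $y_g=+1$ then $g\notin Z$. If $g\notin Z$, then its register and relays are unspoiled, and at most one of its
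wires comes from $Z$.

\emph{Time $2$.} For $j\notin X_1$, the pins change the initial neighbour sum by at most $2\eta\sqrt d$, so
$s_j(1)\ge\underline s_j$. Hence an agent $i\notin X$ covered by Lemma~\ref{lem:first} has field at least
$(\Lambda-2)\eta d$ at time $1$. By \eqref{eq:rule} it votes $+1$ at time $2$. This gives (a) and (b). It also
gives (c), because an input with $y_g=+1$ has a strong source.

\emph{Contributions to the field.} Suppose (a) holds at time $t$. Let $u$ be an unspoiled unit with cell size $c$,
and let $i\in u\setminus X$. Up to a loss of $0.03m$ in each term, the field at $i$ receives at least the
following amounts.
\begin{itemize}\itemsep2pt
\item \emph{From edges of $G_0$ not in $\Gamma$:} $0$. The agents of $B^+$ that vote $-1$ lie in $L(X)$, so fewer
than $m/100$ of them are $G_0$-neighbours of $i$. Now use Lemma~\ref{lem:counts}(a) and~(c).
\item \emph{From its own cell:} $-c$ in any case, and $+c$ if $u$ is calm and $i\in u^+$. This holds because the
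cell has at most $m/100$ agents of $X$.
\item \emph{From a link of weight $w$ to a unit $v$ that is not a source:} $-w$ in any case, $0$ if $v$ is
unspoiled and calm, and $+w$ if $v$ is unspoiled and high. This follows from Lemma~\ref{lem:counts}(b).
\end{itemize}

\emph{Transitions.} By \eqref{eq:rule}, these bounds give the following rules from time $t$ to time $t+1$. Every
unit whose state is specified in a rule is assumed to be unspoiled.
\begin{enumerate}\itemsep2pt
\item A calm idle unit stays calm. So does a calm broadcast unit whose register is calm. The field in strong cells
is at least $m-0.09m$.
\item A broadcast unit whose register is high becomes high. The field is at least $-m+1.5m-0.09m$.
\item Let the register of a gate be calm, and consider one of its relays. If the relay is calm, and the register
at the origin of one of its two wires is calm, then the relay stays calm. The field in strong cells is at least
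$m-0.75m-0.15m$. If the registers at the origins of both wires are high, the relay becomes high. The field is at
least $-m+1.5m-0.15m$.
\item Let the three relays of a gate be calm. If its register is calm, it stays calm, with field at least
$m_1-o(m_1)$ in strong cells. If one relay is high, the register becomes high, with field at least
$-m_1+2m_1-o(m_1)$. Here the links to later units contribute at least $-O(m\Lambda^3)=-o(m_1)$, whatever those
units do.
\end{enumerate}

\emph{Induction.} Assume (a)--(c) at time $t<T$. The output of a broadcast unit that is not lost lies outside $Z$,
so its register is calm at time $t$. Rule~1 gives (a) at time $t+1$.

For (b), let $g\notin Z$ be a gate. If $t+1\le t_g-1$, its register and relays are calm at time $t$, and rule~4
applies. If $t+1\le t_g-2$, each relay has a wire from a node $g'\notin Z$. Since $2\le t\le t_{g'}-1$, this node
is a gate and its register is calm at time $t$. Rule~3 applies.

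For (c), let $g$ be a gate with $y_g=+1$. Two of its wires come from nodes of value $+1$, whose registers are high
at time $t_g-2$. Every relay of $g$ has one of these two wires, and one relay has both. At that time the register
and relays of $g$ are calm, by (b). Rule~3 gives the claim at time $t_g-1$, and rule~4 gives it at time $t_g$.

The statement about time $T+1$ follows from rules~1 and~2 at time $T$.
\end{proof}

\emph{Step 3: the result spreads.} Suppose that $\sigma(z)=+1$. Let $S$ be the set of agents in $B^+\cup B'$ that
vote $-1$ at time $T+1$. By Lemma~\ref{lem:sim} and \eqref{eq:outputs},
\[
  |S|\le|L(X)|+\frac n\Lambda\cdot\frac{2Y}n\cdot M,\qquad\text{so}\qquad p|S|=o(m).
\]
By \eqref{eq:mix0}, all but $o(N)$ agents $i$ are idle, lie outside $X$, and have $d_0(i,S)<m/100$. By
Lemma~\ref{lem:counts}(c), the votes of the $G_0$-neighbours of such an agent sum to at least
\[
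  -o(m)+2d_0(i,B')-2d_0(i,S)\ge2.9m .
\]
Its remaining neighbours lie in its cell and contribute at least $-m$. So it votes $+1$ at time $T+2$.

We finish with the usual contraction on an expander, as in \cite{MNT}. Let $W_t$ be the set of agents that vote
$-1$ at time $t$, so that $|W_{T+2}|=o(N)$. By \eqref{eq:noise}, each agent of $W_{t+1}$ has at least $\pr d/5$
neighbours in $W_t\cup P$. While $|W_t\cup P|\le\pr N/10$, inequality \eqref{eq:mix} for $G$ gives
\[
  |W_{t+1}|\le\Big(\frac{30}{\pr\Lambda}\Big)^2\big(|W_t|+|P|\big)\le\frac{|W_t|+|P|}4 .
\]
Since $|P|=o(N)$, the size condition persists. Hence $|W_t|\le4^{-(t-T-2)}N+|P|/3$ for $T+2\le t\le N$. For
$t\ge\ell^3$ the first term is less than $1$, so $|W_t|\le|P|$. This proves (ii). Since $\sigma$ is odd,
$\sigma(z)$ is a fair bit, and the last sentence of the theorem follows. \qed

\section{Proof of Proposition~\ref{prop:er}}\label{app:er}

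Put $c=20/\pr$, and fix a set $R$ of $k=\lceil c\ell(\sqrt N+N/d)\rceil$ oracles before drawing $G_0$. W.o.p.\ all
degrees are $(1+o(1))d$ and the initial beliefs sum to at least $k/2$. Condition on such a start and on the edges
at an agent $i$. For each $j\sim i$, the initial neighbour sum of $j$ has mean at least $pk/2-3\ge c\ell/3$ and
variance $(1+o(1))d$. By Berry--Esseen, $s_j(1)$ has conditional mean at least $c\ell/(5\sqrt d)$. By
\eqref{eq:read}, w.o.p.\ $\sum_{j\sim i}s_j(1)\ge(c/6-1)\ell\sqrt d$.

Oracles satisfy $x_j(t)\ge\pr s_j(t)$. So by Hoeffding's inequality, w.o.p., for all $i$ and $1\le t\le N$,
\[
  \sum_{j\sim i}x_j(t)\ge\pr\sum_{j\sim i}s_j(t)-\ell\sqrt d .
\]
The right side is positive at $t=1$, so all votes are $+1$ at time $2$. The same inequality keeps them at $+1$ up
to time $N$. By Markov's inequality, with probability $1-o(1)$ over $G_0$, this placement makes truth win with
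probability at least $2/3$. \qed

\begin{thebibliography}{99}\small

\bibitem{AL} M.~Ajtai and N.~Linial. The influence of large coalitions. \emph{Combinatorica} 13, 1993.

\bibitem{BCOTT} I.~Benjamini, S.-O.~Chan, R.~O'Donnell, O.~Tamuz and L.-Y.~Tan. Convergence, unanimity and
disagreement in majority dynamics on unimodular graphs and random graphs. \emph{Stochastic Process.\ Appl.} 126,
2016.

\bibitem{BL} M.~Ben-Or and N.~Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf
values. \emph{FOCS}, 1985.

\bibitem{Berger} E.~Berger. Dynamic monopolies of constant size. \emph{J.\ Combin.\ Theory Ser.~B} 83, 2001.

\bibitem{Chen} N.~Chen. On the approximability of influence in social networks. \emph{SIAM J.\ Discrete Math.} 23,
2009.

\bibitem{DPPU} C.~Dwork, D.~Peleg, N.~Pippenger and E.~Upfal. Fault tolerance in networks of bounded degree.
\emph{SIAM J.\ Comput.} 17, 1988.

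\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions.
\emph{Random Structures Algorithms} 47, 2015.

\bibitem{GoelSah} G.~Goel and A.~Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957, 2026.

\bibitem{Itkin} I.~Itkin. How much does correctness cost? Budgeted placement of strong correctors in a weak
multi-agent swarm. arXiv:2607.09765, 2026.

\bibitem{KKL} J.~Kahn, G.~Kalai and N.~Linial. The influence of variables on Boolean functions. \emph{FOCS}, 1988.

\bibitem{KSSV} V.~King, J.~Saia, V.~Sanwalani and E.~Vee. Towards secure and scalable computation in peer-to-peer
networks. \emph{FOCS}, 2006.

\bibitem{KP} A.~Kozachinskiy and V.~Podolskii. Multiparty Karchmer--Wigderson games and threshold circuits.
\emph{CCC}, 2020.

\bibitem{Meka} R.~Meka. Explicit resilient functions matching Ajtai--Linial. \emph{SODA}, 2017. arXiv:1509.00092.

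\bibitem{Moore} C.~Moore. Majority-vote cellular automata, Ising dynamics, and P-completeness.
\emph{J.\ Stat.\ Phys.} 88, 1997.

\bibitem{MNT} E.~Mossel, J.~Neeman and O.~Tamuz. Majority dynamics and aggregation of information in social
networks. \emph{Auton.\ Agents Multi-Agent Syst.} 28, 2014. arXiv:1207.0893.

\bibitem{TranVu} B.~Tran and V.~Vu. The ``power of few'' phenomenon: the sparse case. arXiv:2302.05605.

\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable
components. In \emph{Automata Studies}, Princeton University Press, 1956.

\end{thebibliography}

\end{document}
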